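# Covering Every Hidden Minority with a Pool of Diverse Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models tend to lose small groups. Mixtures of specialized generators are a common remedy, but their guarantees require nearly correct clusters or a good model for the whole dataset. We show that neither is needed. Call $F$ a subpopulation of weight $\lambda$ if the data distribution can be written as $\lambda F+(1-\lambda)N$, with $N$ arbitrary. From any finite collection of training algorithms and $n$ unlabelled observations, we construct a single distribution that, with high probability, covers all subpopulations simultaneously, each at its full weight. Up to logarithmic factors and a term of order $(\lambda n)^{-1/2}$, the fraction of $F$ that is missed is bounded by the averaged learning curve of the best algorithm at $\lambda n$ clean samples from $F$. The subpopulations may overlap, the algorithms need not be robust, and the rest of the data may be impossible to learn. The effective sample size $\lambda n$ is optimal even when group labels are available. We also show that mixing the specialists cannot give this guarantee, even when every specialist is exact.

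## 1 Introduction

Synthetic data are often wanted for their rare records, such as fraudulent transactions or patients with an uncommon condition. A global training criterion protects these records poorly. A generator can discard a group of weight 2% and remain within 0.02 of the truth in total variation.

Faul et al. (2026) address this problem with BIRD, an algorithm that fits a mixture of diverse generators. Their opening experiment shows that it reproduces a 2% minority better than the individual generators do. Their theory gives a rate of $n^{-1/2}$ in Maximum Mean Discrepancy (MMD), provided that every cluster is correctly modelled and the misclassification rate is $\mathcal O(n^{-1/2})$. They point out that even approximate clusters are hard to obtain.

Their experiment raises a general question. *Suppose that one of our generators could learn a minority if its records were handed over separately. Can we reproduce that minority without knowing which records belong to it, and without any assumption on the other records?*

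There are three obstacles. The majority may be impossible to learn, so we cannot go through an estimate of the whole distribution. The groups may overlap, so they need not correspond to any clustering. Finally, every function from the data space to $[0,1]$ defines a group, and all these groups must share one unit of probability mass.

We answer the question positively. Our contributions are the following:

1. We construct one distribution that covers all hidden subpopulations at once, at their full weights and at their own rates up to logarithms (Theorem 3.3). The data density and the training algorithms are arbitrary.
2. We deduce that a class of distributions can be covered inside arbitrary data exactly when it can be learned from clean data (Corollary 3.5).
3. We show that the effective sample size is optimal, and that mixtures of exact specialists can miss a constant fraction of a minority (Propositions 3.6 and 3.7).

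The results concern the number of real observations. The estimator is not computationally efficient.

## 2 Related work

Ashtiani et al. (2018; 2020) learn mixtures by enumerating labellings or compressed descriptions of the components. Their bounds are global, and require the whole distribution to be close to the mixture class. Ben-David et al. (2023) show that every learnable class remains learnable under additive contamination, with an error proportional to the contaminated fraction. This gives no coverage guarantee when that fraction is near one. List-decodable learning (Charikar et al., 2017) allows a contaminating majority, but returns a list of estimates instead of one distribution.

Tolstikhin et al. (2017) and Zhong et al. (2019) use boosting to recover missing modes. Zhong et al. obtain pointwise coverage at a constant fraction of the true weight. They assume that each reweighted target can be fitted within a constant in total variation, and that density ratios to the target can be estimated. In supervised learning, rates depending on group size are known for specified families of groups (Tosh & Hsu, 2022). Dai et al. (2024) obtain calibration on latent clusters of a specified mixture model.

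The closest technique is improper hypothesis selection. Bousquet et al. (2019) construct a distribution that is nearly as close to each candidate as the truth is. Aamand et al. (2026) attain the optimal sample size by multiplicative weights and pointwise quantiles, and report concurrent work by Kale, Shaeiri and Talwar. Our pooling step has a similar architecture, with a one-sided loss that adapts to the mass of each candidate. A bound on total variation would not suffice here: $\mathrm{TV}(F,Q)\le1-\lambda$ allows $Q$ to miss a fraction $1-\lambda$ of $F$.

Table 1 compares the guarantees. We know of no earlier result that covers hidden minorities at full weight when the remaining data are arbitrary.

| Result | No clusters needed | Arbitrary remainder | Coverage at full weight | Rate set by $\lambda n$ |
|---|---|---|---|---|
| Faul et al. (2026), Corollary 3.5 | ✗ | ✗ | in MMD | in MMD |
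| Ashtiani et al. (2018; 2020) | ✓ | ✗ | ✓ | ✗ |
| Ben-David et al. (2023) | ✓ | ✓ | ✗ | ✗ |
| Zhong et al. (2019) | ✓ | ✗ | ✗ | ✗ |
| Theorem 3.3 | ✓ | ✓ | ✓ | ✓ |

Table 1: Guarantees for a subpopulation of small weight $\lambda$.

## 3 Covering hidden subpopulations

Let $\mu$ be a $\sigma$-finite measure on a space $\mathcal X$. For tabular data, it may be a product of counting and Lebesgue measures. We identify distributions with their $\mu$-densities, and integrals are against $\mu$ unless indicated otherwise. We observe $n\ge8$ i.i.d. points from an arbitrary density $P$. The letter $C$ denotes a universal constant that may change between occurrences.

**Definition 3.1** *A subpopulation of $P$ is a pair $(\lambda,F)$, where $\lambda\in(0,1]$ and $F$ is a density with $\lambda F\le P$. The fraction of it missed by $Q$ is*
$$\operatorname{miss}(\lambda,F;Q)=\int\Big(F-\frac Q\lambda\Big)_+=\sup_{D\subseteq\mathcal X}\Big\{F(D)-\frac{Q(D)}\lambda\Big\}.$$

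A missed fraction of at most $\epsilon$ means that $Q(D)\ge\lambda(F(D)-\epsilon)$ for every event $D$. This is a form of recall in the sense of Sajjadi et al. (2018). It vanishes for $Q=P$, and equals $\mathrm{TV}(P,Q)$ for $\lambda=1$. Memorization does not help, since the empirical distribution misses all of an atomless $F$.

For nonnegative functions, put
$$h(f,g)=\int(\sqrt f-\sqrt g)_+^2,\qquad H^2(f,g)=h(f,g)+h(g,f).$$
Thus $H^2$ is the squared Hellinger distance. The function $h(f,\cdot)$ is convex and nonincreasing, and $\sqrt h$ satisfies the triangle inequality. The Cauchy–Schwarz inequality gives
$$\operatorname{miss}(\lambda,F;Q)^2\le\frac4\lambda\,h(\lambda F,Q).\tag{1}$$

**Definition 3.2** *A trainer is a possibly randomized map from finite datasets, including the empty one, to densities. Its output is jointly measurable in the dataset, the random seed and $x$. Given trainers $A_1,\dots,A_K$ and i.i.d. points $Y_i\sim F$, define*
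$$\rho_t(k,F)=\mathbb E\,H^2\big(F,A_k(Y_1,\dots,Y_t)\big),\qquad r_F(x)=\min_{k\in[K]}\ \min_{1\le L\le\lceil x\rceil}\ \frac1L\sum_{t=0}^{L-1}\rho_t(k,F).$$

The benchmark $r_F$ is the averaged learning curve of the best specialist on clean data from $F$. It includes any approximation error. If some trainer has $\rho_t=\mathcal O(t^{-\alpha})$ with $\alpha<1$, then $r_F(x)=\mathcal O(x^{-\alpha})$. For $\alpha=1$, averaging costs one logarithm.

### 3.1 Coverage without clusters

**Theorem 3.3** *Let $A_1,\dots,A_K$ be any trainers, let $\delta\in(0,1)$, and put $\ell=\log(Kn/\delta)$. There is an estimator $\hat Q$ such that, for every density $P$, the following holds with probability at least $1-\delta$. Simultaneously for all subpopulations $(\lambda,F)$ of $P$,*
$$\operatorname{miss}(\lambda,F;\hat Q)^2\le C\ell^2\,r_F\Big(\frac{\lambda n}{C\ell^4}\Big)+\frac{C\ell^7}{\lambda n}.$$

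The estimator receives no list of groups and no information about their weights. The subpopulation may even be chosen after inspecting $\hat Q$. The bound does not involve the number of groups, their separation, or the complexity of $P-\lambda F$.

A simpler estimator loses fewer logarithms if a bound in expectation is enough.

**Theorem 3.4** *For any trainers $A_1,\dots,A_K$, there is an estimator $\tilde Q$ such that, for every $P$ and every subpopulation $(\lambda,F)$,*
$$\mathbb E\operatorname{miss}(\lambda,F;\tilde Q)^2\le C\,r_F\Big(\frac{\lambda n}{C\log n}\Big)+\frac{C\log(Kn)}{\lambda n}.$$

Both estimators are described in Section 4, and the proofs are in Appendices A–E.

Call a class $\mathcal F$ *learnable* if some trainer has total variation risk tending to zero uniformly on $\mathcal F$. Call it *coverable* if some estimator has, for each $\lambda$, an expected missed fraction tending to zero uniformly over $F\in\mathcal F$ and $P\ge\lambda F$.

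**Corollary 3.5** *A class of densities is coverable if and only if it is learnable.*

Indeed, $H^2\le2\,\mathrm{TV}$, so Theorem 3.4 applies to every learnable class. The converse is the case $\lambda=1$.

### 3.2 Limits of labels and of mixtures

Fix a finitely supported prior $\Pi$ on densities. Let $R_t(\Pi)$ be its Bayes risk in total variation from $t$ clean observations.

**Proposition 3.6** *Let $\lambda=1/N$ for an integer $N$. On $[N]\times\mathcal X$, consider the distributions $P=\lambda\sum_{j=1}^N\delta_j\otimes F_j$, with each $F_j$ in the support of $\Pi$. For every estimator $\hat Q$, there are such a $P$ and an index $j$ with*
$$\mathbb E\operatorname{miss}(\lambda,\delta_j\otimes F_j;\hat Q)\ge\tfrac14R_{\lfloor2\lambda n\rfloor}(\Pi).$$

In this construction the group label is observed. Any trainer for $F_j$ also gives one for $\delta_j\otimes F_j$, with the same risks for $t\ge1$. Hence no method can improve the effective sample size $\lambda n$ in general.

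**Proposition 3.7** *For every $N\ge2$, there is a distribution with subpopulations $(\lambda,F_1),\dots,(\lambda,F_N)$ such that every mixture $Q$ of $F_1,\dots,F_N$ satisfies*
$$\max_i\operatorname{miss}(\lambda,F_i;Q)\ge\frac{N-1}{4N}.$$

The reason is that a mixture pays for a shared region once for every specialist that uses it. Our estimator therefore combines generators nonlinearly. Both propositions are proved in Appendix F.

## 4 SPOT algorithm

The algorithm has three steps: Self-training, POoling and Trimming.

1. **Self-training** produces a distribution over candidate specialists, without clustering the data.
2. **Pooling** fits the candidates into one unit of mass. It covers each subpopulation in expectation.
3. **Trimming** combines repeated runs of the first two steps, so that all subpopulations are covered simultaneously.

A *run* consists of Steps 1 and 2. Each of them uses $m\ge4$ fresh observations.

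### 4.1 Step 1: self-training

Given a sample $S$ of size $m$, draw $k\in[K]$, $s\in\{0,\dots,m-1\}$ and $i\in[m]$ uniformly and independently. Write $G_t=A_k(Y_1,\dots,Y_t)$, using a fresh seed for each call. For $t=0,\dots,s-1$:

- with probability $1-1/m$, draw $Y_{t+1}$ from $G_t$;
- otherwise, let $Y_{t+1}$ be the point of $S$ at a uniformly chosen index.

Let $\theta$ record all these choices, and let $\pi_S$ be its law. The candidate is $f_\theta=(i/m)G_s$, which has mass at most one.

The trainer mostly consumes its own samples. The next lemma says that a small change of measure makes this process identical in law to training on clean data from $F$.

**Lemma 4.1** *Fix a subpopulation $(\lambda,F)$, a trainer $k$ and an integer $0\le s\le\lambda m/2$. Write $\rho_t=\rho_t(k,F)$. There is a random probability measure $\nu$ on records, defined jointly with $S$, such that*
$$\mathbb E\int H^2(\lambda F,f_\theta)\,d\nu\le2\lambda\rho_s+\frac{14}m,\qquad \mathbb E\,\mathrm{KL}(\nu\|\pi_S)\le\log(Km^2)+1+9\log m\sum_{t<s}\rho_t.$$

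Describing a density through a few real points is the idea of sample compression (Ashtiani et al., 2020). Relating description length to cumulative risk is classical (Yang & Barron, 1999).

### 4.2 Step 2: pooling

This step takes the law $\pi=\pi_S$ and two auxiliary inputs: an integrable function $M\ge0$ and a test $\varphi:\mathcal X\to[0,1]$. They are needed only for Step 3. Put $\eta=m^{-1/2}$ and $\beta=1/(4\log m)$. Define the relative slack
$$z_M(x,v)=(1-v/M(x))_+,$$
with $z_M(x,v)=0$ when $M(x)=0$.

Every record $\theta$ acts as an expert, and we add two experts $\oplus$ and $\ominus$. When the proposed density at $x$ is $v>0$, their bets are
$$u_\theta(x,v)=\Big(\sqrt{f_\theta(x)/v}-1\Big)_+,\qquad u_\oplus(x,v)=\eta\,z_M(x,v)^{\beta/(1-\beta)},\qquad u_\ominus(x,v)=-\eta\varphi(x).$$
At $v=0$ we take limits. We write $\omega$ for a generic expert, and start from the weights $w_1=\frac12\pi+\frac14\delta_\oplus+\frac14\delta_\ominus$.

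At time $t=1,\dots,m$, choose $c_t\ge1/m$ and a function $q_t\ge0$ of mass at most one such that
$$\int u_\omega(x,q_t(x))\,w_t(d\omega)\le c_t\ \text{ a.e., with equality where }q_t(x)>0,\qquad c_t\Big(1-\int q_t\Big)\le\frac1m.\tag{2}$$
Appendix B constructs this pair by solving monotone scalar equations. Write $u_{t,\omega}(x)=u_\omega(x,q_t(x))$. On receiving a fresh observation $X_t$, update
$$w_{t+1}(d\omega)\propto\kappa_t(\omega)\,w_t(d\omega),\qquad\kappa_t(\omega)=1+u_{t,\omega}(X_t)-\int u_{t,\omega}\,q_t,$$
with the convention $0\cdot\infty=0$. Let $\psi_t(x)=z_M(x,q_t(x))^{\beta/(1-\beta)}$. The run returns
$$\bar q=\frac1m\sum_{t=1}^mq_t,\qquad\bar\psi=\frac1m\sum_{t=1}^m\psi_t.$$

Choosing a forecast against which the weighted bets cannot gain is the principle of defensive forecasting (Vovk et al., 2005). We analyse it by a PAC-Bayesian change of measure (Catoni, 2004).

**Lemma 4.2** *For any inputs $\pi,M,\varphi$, there is a random variable $Z>0$ with $\mathbb EZ\le1$ such that the following hold almost surely.*

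*(i) For every probability measure $\nu$ on records,*
$$\int h(f_\theta,\bar q)\,d\nu\le\frac{16}3\int h(f_\theta,P)\,d\nu+\frac{4\,\mathrm{KL}(\nu\|\pi)+5+2\log Z}m.$$

*(ii) Both $\frac1m\sum_t\int\psi_t(P-q_t)$ and $\int\varphi(\bar q-P)$ are at most $(6+\log Z)/\sqrt m$.*

In (i), a candidate is penalized only where it exceeds $P$. Data that it fails to explain cost nothing, which is why the remainder can be arbitrary. The estimator of Theorem 3.4 is the normalized output $\bar q$ of one run with $M=\varphi=0$.

### 4.3 Step 3: trimming

A single run can fail on a random region, and that region may contain a whole subpopulation. The pointwise median of independent runs makes such failures very rare. Pointwise medians of generators have also been used for safety by Kalai et al. (2025). However, the median can have mass close to two, and normalizing it would then halve every weight.

We remove the excess mass in rounds. The slack of $q$ below $M$ is measured by
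$$\Psi_M(q)=(1-\beta)\int z_M(x,q(x))^{1/(1-\beta)}M(x)\,d\mu(x).$$
The output $\bar\psi$ of a run certifies that $P$ has comparable slack. Passing it to the next round forces the new runs either to find more slack or to agree on its location. When they agree, their median removes it. This resembles the energy increment arguments used for multicalibration (Hébert-Johnson et al., 2018).

> **Algorithm 1** SPOT
>
> **Input:** $n$ observations, trainers $A_1,\dots,A_K$, confidence parameter $\delta$.
>
> 1. Set $J=\lceil1200\log^2n\rceil$. Let $B$ be the least odd integer with $B\ge8\log(2n(J+1)/\delta)$. Set $T=(J+1)B$ and $m=\lfloor n/(2T)\rfloor$.
> 2. In round $0$, perform $B$ runs with $M=\varphi=0$. Let $M_1$ be the pointwise median of their outputs $\bar q_{0,b}$, and set $\varphi_1=0$.
> 3. For $j=1,\dots,J$:
>    - perform $B$ runs with inputs $(M_j,\varphi_j)$, obtaining $(\bar q_{j,b},\bar\psi_{j,b})$ for $b\in[B]$;
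>    - set $M_{j+1}=\min\{M_j,\ \operatorname{median}_b\bar q_{j,b}\}$;
>    - set $\varphi_{j+1}=\bar\psi_{j,b}$ for an index $b$ maximizing $\Psi_{M_j}(\bar q_{j,b})$.
>
> **Output:** $\hat Q=M_{J+1}/\int M_{J+1}$. Return any density if $m<4$ or the integral is zero.

**Lemma 4.3** *Suppose that $m\ge4$ and that every run in Algorithm 1 has $Z\le n/\delta$. Put $\varepsilon=(6+\log(n/\delta))/\sqrt m$ and $\gamma_*=96\varepsilon/\beta$. Then $\int M_{J+1}\le1+\gamma_*$.*

**Remark 4.4** *Pooling evaluates the densities of the generators. On a finite space $\mathcal X$, sample access suffices. Replace each trainer by one that returns the empirical distribution of $l$ synthetic points. Its risk is at most $2\rho_t+2|\mathcal X|/l$, so the theorems apply without any additional real observations.*

## 5 Examples

**Gaussian minorities.** On $\mathbb R^d$, the Gaussian maximum likelihood estimator has $\rho_t\le Cd^2/t$, uniformly over means and nonsingular covariances. We let it return a fixed density when it is undefined. Theorem 3.3 gives
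$$\operatorname{miss}(\lambda,F;\hat Q)\le\frac{Cd\,\ell^{7/2}}{\sqrt{\lambda n}}$$
for all Gaussian subpopulations of an arbitrary density at once. Learning one Gaussian in total variation has risk of order $\min\{1,d/\sqrt t\}$, with a lower bound obtained on a finite subclass (Devroye et al., 2020). By Proposition 3.6, the displayed rate is optimal up to logarithms on tables that may also contain a categorical column.

**Log-concave minorities.** For fixed $d\ge2$, the log-concave maximum likelihood estimator has squared Hellinger risk $t^{-2/(d+1)}$ up to logarithms (Kim & Samworth, 2016; Kur et al., 2019). Add it to the list of trainers. The resulting $\hat Q$ covers every log-concave subpopulation at rate $(\lambda n)^{-1/(d+1)}$, up to logarithms, and retains the faster rate on the Gaussian ones. The number of trainers enters only through $\log K$.

## 6 Discussion

Protecting a minority does not require finding it or modelling the majority. Up to logarithms, it suffices that one available generator could learn the minority in isolation. This holds for all minorities at once, including those that overlap.

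The guarantee is one-sided. An arbitrary $P$ cannot be estimated, and we make no claim about mass that is not needed to cover learnable subpopulations. We have not optimized the logarithmic factors, and we do not prove convergence of BIRD itself. The main remaining question is computational, since pooling integrates over all self-training trajectories. Lemma 4.2 also applies to a finite list of fitted specialists, such as those obtained from several runs of BIRD. It would be useful to know when a short list of this kind is sufficient.

## A Proof of Lemma 4.1

Write $P=\lambda F+(1-\lambda)N$. Generate $S$ using independent Bernoulli$(\lambda)$ labels, so that its $j$th point with label one is $V_j$. Here $V_1,V_2,\dots$ are i.i.d. from $F$ and independent of the labels.

Under $\nu$, we always take $i=\lceil\lambda m\rceil$. Since $(\sqrt{i/m}-\sqrt\lambda)^2\le1/m$, every density $G$ satisfies
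$$H^2\big(\lambda F,(i/m)G\big)\le2\lambda H^2(F,G)+2/m.\tag{3}$$

If fewer than $s$ labels equal one, let $\nu$ be $\pi_S$ conditioned on this value of $i$. Its divergence from $\pi_S$ is $\log m$. By Chernoff's bound, this event has probability at most $e^{-\lambda m/8}$. It therefore contributes at most $4\lambda e^{-\lambda m/8}\le12/m$ to the expectation of the first term on the right of (3).

Now condition on labels with at least $s$ ones. Let $\nu$ fix $k,s,i$, at a divergence cost of $\log(Km^2)$, and draw the trainer's seeds as $\pi_S$ does. At step $t$, put $D=\{F>4G_t\}$ and $\sigma=F(D)$.

- If $V_{t+1}\in D$, take the real-data branch and select the index of $V_{t+1}$.
- Otherwise, take the synthetic branch and draw a fresh $Y_{t+1}$ from $F(\cdot\mid D^c)$.

The point $V_{t+1}$ is independent of $(Y_1,\dots,Y_t,G_t)$. After averaging over it, $Y_{t+1}$ has conditional law $F$. Under the joint law of the sample and the record, $G_t$ is therefore trained on i.i.d. points from $F$, and $\mathbb EH^2(F,G_t)=\rho_t$. Together with (3), this proves the first bound.

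For the second bound, apply the chain rule for relative entropy. Under $\pi_S$, the real-data branch with a specified index has probability $m^{-2}$. Averaged over $V_{t+1}$, the cost of step $t$ is
$$2\sigma\log m+(1-\sigma)\log\frac m{m-1}+(1-\sigma)\log\frac1{1-\sigma}+\int_{D^c}F\log\frac F{G_t}.\tag{4}$$
The second term is at most $1/(m-1)$, and the third is at most $\sigma$. For $0\le y\le4$, the inequality $\log y\le2(\sqrt y-1)$ gives
$$y\log y-y+1\le(2\sqrt y+1)(\sqrt y-1)^2\le5(\sqrt y-1)^2.$$
Hence the last term of (4) is at most
$$G_t(D)-\sigma+5\int_{D^c}(\sqrt F-\sqrt{G_t})^2.$$
By the definition of $D$, we have $G_t(D)\le\sigma/4$ and $\sigma\le4\int_D(\sqrt F-\sqrt{G_t})^2$. So (4) is at most
$$(8\log m+1)H^2(F,G_t)+\frac1{m-1}.$$
Take expectations and sum over the $s\le m-1$ steps. ∎

## B Proof of Lemma 4.2

**Existence of the forecast.** Fix $t$. Let $U(x,v)$ be the $w_t$-integral of the bets of all experts except $\ominus$, and let $\bar f=\int f_\theta\,w_t(d\theta)$. Since $\int\bar f\le1$, the function $\bar f$ is finite outside a $\mu$-null set. We set $q_t=0$ on that set, which $X_t$ avoids almost surely.

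Elsewhere, $U(x,\cdot)$ is finite and continuous on $(0,\infty)$. It is strictly decreasing while positive, and tends to zero at infinity. By monotone convergence, its limit at zero is $U(x,0)$. For $c>0$, let $q^c(x)$ be the positive solution $v$ of
$$U(x,v)=c+w_t(\{\ominus\})\,\eta\varphi(x)$$
if there is one, and zero otherwise.

The value $q^c(x)$ is continuous and nonincreasing in $c$, and tends to zero as $c\to\infty$. For $v>M(x)$ we have $U(x,v)\le\sqrt{\bar f(x)/v}$, so $q^c\le M+\bar f/c^2$. By dominated convergence, $\int q^c$ is continuous and tends to zero. Let $c_t$ be the least $c\ge1/m$ with $\int q^c\le1$, and set $q_t=q^{c_t}$. Either $c_t=1/m$ or $\int q_t=1$, so (2) holds.

**Total gain.** By (2) and Fubini's theorem,
$$\int\kappa_t\,dw_t\le1+c_t-c_t\int q_t\le1+\frac1m,\qquad\text{so}\qquad\int\prod_{t=1}^m\kappa_t\,dw_1\le e.\tag{5}$$
In particular, $\kappa_t$ is finite for $w_t$-almost every expert. The bounds below show that $\kappa_t\ge1/2$. Thus the update is well defined, and all $w_t$ have the same null sets.

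**Gain of a candidate.** Let $\mathbb E_t$ denote expectation over $X_t$ given the past. For a record $\theta$, put $a=\sqrt{f_\theta}$, $b=\sqrt{q_t}$ and $u=u_{t,\theta}$. Define
$$\sigma=\int uq_t=\int b(a-b)_+\le\frac14,\qquad y=1-\int\frac P{1+u}=\int_{a>b}\frac Pa(a-b).$$
Since $\kappa_t(\theta)\ge(1+u(X_t))(1-\sigma)$,
$$\mathbb E_t\,\kappa_t(\theta)^{-1}\le\frac{1-y}{1-\sigma}=1-\frac{y-\sigma}{1-\sigma}.$$
Now $P/a\ge2\sqrt P-a\ge a-2(a-\sqrt P)_+$. Therefore
$$y-\sigma\ge\int\Big[(a-b)_+^2-2(a-b)_+(a-\sqrt P)_+\Big]\ge\tfrac12h(f_\theta,q_t)-2h(f_\theta,P).$$
As $1\le(1-\sigma)^{-1}\le4/3$, we obtain
$$\mathbb E_t\,\kappa_t(\theta)^{-1}\le1-g_t(\theta),\qquad g_t(\theta)=\tfrac12h(f_\theta,q_t)-\tfrac83h(f_\theta,P).\tag{6}$$

**Gain of the other experts.** For $\omega\in\{\oplus,\ominus\}$, we have $|\kappa_t(\omega)-1|\le\eta\le1/2$. Use $(1+v)^{-1}\le1-v+2v^2$ for $|v|\le1/2$. The inequality in (6) then holds with
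$$g_t(\omega)=\int u_{t,\omega}(P-q_t)-2\eta^2.$$

**Change of measure.** Put $g=\sum_tg_t$ and
$$Z=\int e^{g}\prod_t\kappa_t^{-1}\,dw_1.$$
Each $g_t$ is bounded and determined before $X_t$ is drawn. Since $(1-v)e^v\le1$, iterating (6) gives $\mathbb EZ\le1$. By (5) and Cauchy–Schwarz, $\int e^{g/2}dw_1\le\sqrt{eZ}$. The Donsker–Varadhan inequality now gives, for every probability measure $\nu$ on experts,
$$\int g\,d\nu\le2\,\mathrm{KL}(\nu\|w_1)+2\log\int e^{g/2}dw_1\le2\,\mathrm{KL}(\nu\|w_1)+1+\log Z.$$

If $\nu$ is supported on records, then $\mathrm{KL}(\nu\|w_1)=\mathrm{KL}(\nu\|\pi)+\log2$. Convexity of $h(f_\theta,\cdot)$ gives (i). For $\nu=\delta_\oplus$ or $\delta_\ominus$, we obtain
$$\sum_t\int u_{t,\omega}(P-q_t)\le2m\eta^2+2\log4+1+\log Z\le6+\log Z.$$
Dividing by $m\eta=\sqrt m$ gives (ii). ∎

## C Proof of Theorem 3.4

Consider a run with any fixed inputs $M,\varphi$, and fix a subpopulation. For every candidate,
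$$h(\lambda F,\bar q)\le2h(\lambda F,f_\theta)+2h(f_\theta,\bar q),\qquad h(f_\theta,P)\le h(f_\theta,\lambda F).$$
Lemma 4.2(i), applied conditionally on $S$, therefore gives for every $\nu$
$$h(\lambda F,\bar q)\le11\int H^2(\lambda F,f_\theta)\,d\nu+\frac{8\,\mathrm{KL}(\nu\|\pi_S)+10+4\log Z}m.$$
Take $\nu$ from Lemma 4.1 and use $\mathbb E\log Z\le0$. For every $k$ and every integer $0\le s\le\lambda m/2$,
$$\mathbb Eh(\lambda F,\bar q)\le C\Big(\lambda\rho_s+\frac{\log m}m\sum_{t<s}\rho_t+\frac{\log(Km)}m\Big).$$

Set $x=\lambda m/(2\log m)$, and choose $k,L$ attaining $r_F(x)$. Some $s<L$ has $\rho_s\le r_F(x)$. This index satisfies $s<x\le\lambda m/2$ and $\sum_{t<s}\rho_t\le Lr_F(x)\le x\,r_F(x)+2$. Hence
$$\mathbb Eh(\lambda F,\bar q)\le\mathcal R(\lambda,F):=C\lambda\,r_F\Big(\frac{\lambda m}{2\log m}\Big)+\frac{C\log(Km)}m.\tag{7}$$

Take $m=\lfloor n/2\rfloor$ and $\tilde Q=\bar q/\int\bar q$, or any density if the integral is zero. Then $\tilde Q\ge\bar q$ almost everywhere, and the theorem follows from (1) and (7). ∎

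## D Proof of Lemma 4.3

**Two inequalities for one run.** For a test $\varphi:\mathcal X\to[0,1]$, define
$$W_M(\varphi)=\int\big(\varphi-\beta\varphi^{1/\beta}\big)M-\int\varphi P.$$
The functional $W_M$ is concave, and $\Psi_M$ is convex. Since $\psi_t$ vanishes where $q_t\ge M$, direct substitution gives
$$W_M(\psi_t)=\Psi_M(q_t)-\int\psi_t(P-q_t).$$
Averaging over $t$ and applying Lemma 4.2(ii), we get
$$W_M(\bar\psi)\ge\Psi_M(\bar q)-\varepsilon.\tag{8}$$

Next put $z=z_M(\cdot,\bar q)$, $\zeta=z^{1/(2-2\beta)}$ and $\xi=\varphi^{1/(2\beta)}$, where $\varphi$ is the input test. Let $\|\cdot\|_M$ be the norm of $L^2(M\,d\mu)$, so that $\Psi_M(\bar q)=(1-\beta)\|\zeta\|_M^2$. The weighted arithmetic–geometric mean inequality gives
$$z\varphi=(\zeta^2)^{1-2\beta}(\zeta\xi)^{2\beta}\le(1-2\beta)\zeta^2+2\beta\zeta\xi=(1-\beta)\zeta^2+\beta\xi^2-\beta(\zeta-\xi)^2.$$
This is the refinement of Young's inequality of Kittaneh & Manasrah (2010). By Lemma 4.2(ii),
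$$\int\varphi(M-P)\le\int\varphi(M-\bar q)+\varepsilon\le\int z\varphi M+\varepsilon.$$
Combining the last two displays yields
$$\beta\|\zeta-\xi\|_M^2\le\Psi_M(\bar q)-W_M(\varphi)+\varepsilon.\tag{9}$$

**Excess mass forces slack.** Write
$$\gamma_j=\int M_j-1,\qquad\Delta_j=\gamma_j-\gamma_{j+1}\ge0,\qquad\Psi_j=\max_b\Psi_{M_j}(\bar q_{j,b}).$$
A median of nonnegative numbers is at most twice their mean, so $\int M_j\le2$ and $\Psi_j\le2$.

Suppose, for a contradiction, that $\gamma_{J+1}>\gamma_*$. Then $2/\sqrt m\le\gamma_*<\gamma_j\le1$ for all $1\le j\le J+1$. Each run of round $j$ has $\int zM_j\ge\int(M_j-\bar q)\ge\gamma_j$. Jensen's inequality gives
$$\Psi_j\ge(1-\beta)\gamma_j(\gamma_j/2)^{\beta/(1-\beta)}\ge(1-\beta)m^{-\beta}\gamma_j\ge\gamma_j/2,\tag{10}$$
because $m^{-\beta}=e^{-1/4}$ and $\beta\le1/5$.

**Slack grows or is removed.** Fix $2\le j\le J$. Replacing $M_{j-1}$ by $M_j$ lowers the value of $W$ at any test by at most $\Delta_{j-1}$. By (8) and the choice of $\varphi_j$,
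$$W_{M_j}(\varphi_j)\ge\Psi_{j-1}-\varepsilon-\Delta_{j-1}.$$
All runs of round $j$ share the same $\xi$. By (9), each of them satisfies
$$\beta\|\zeta_b-\xi\|_{M_j}^2\le\Gamma_j:=\Psi_j-\Psi_{j-1}+\Delta_{j-1}+2\varepsilon.$$

Let $\zeta_{\rm med}$ be the pointwise median of the $\zeta_b$. At each point, at least half of the $\zeta_b$ are at least as far from $\xi$ as $\zeta_{\rm med}$ is. Hence $\|\zeta_{\rm med}-\xi\|_{M_j}^2\le2\Gamma_j/\beta$. Since $B$ is odd, medians commute with monotone maps. As $\zeta^2\le z$,
$$\|\zeta_{\rm med}\|_{M_j}^2\le\int\big(M_j-\operatorname{median}_b\bar q_{j,b}\big)_+=\Delta_j.$$
The triangle inequality, applied to the run attaining $\Psi_j$, gives
$$\sqrt{\Psi_j}\le\sqrt{\Delta_j}+(1+\sqrt2)\sqrt{\Gamma_j/\beta}.$$
Thus $\Psi_j\le2\Delta_j+12\Gamma_j/\beta$, and so
$$\Delta_j+\Gamma_j\ge\beta\Psi_j/12.\tag{11}$$

**Counting rounds.** Define $\Phi_j=\Psi_j-\gamma_j-\gamma_{j+1}\in[-2,2]$ for $1\le j\le J$. By (10),
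$$2\varepsilon\le\beta\Psi_j/24,\qquad|\Phi_j|+\gamma_*\le6\Psi_j.$$
Together with (11), this gives for $2\le j\le J$
$$d_j:=\Phi_j-\Phi_{j-1}=\Delta_j+\Gamma_j-2\varepsilon\ge\frac{\beta\Psi_j}{24}\ge\frac\beta{144}\big(|\Phi_j|+\gamma_*\big).$$
Every $v\in[\Phi_{j-1},\Phi_j]$ therefore satisfies $|v|+\gamma_*\le|\Phi_j|+\gamma_*+d_j\le145d_j/\beta$. These intervals have disjoint interiors, so
$$\frac{(J-1)\beta}{145}\le\int_{-2}^2\frac{dv}{|v|+\gamma_*}=2\log\Big(1+\frac2{\gamma_*}\Big)\le2\log m.$$
It follows that $J\le1+1160\log^2m$. This contradicts the choice of $J$. ∎

## E Proof of Theorem 3.3

We have $J\le C\ell^2$ and $T\le C\ell^3$. If $m<4$, then $n\le C\ell^3$ and the claimed bound is trivial. Assume that $m\ge4$, so that $n\ge8T$ and $m\ge n/(C\ell^3)$.

**A common lower bound in each round.** Fix $j\in\{0,\dots,J\}$ and condition on the earlier rounds. The runs of round $j$ are then i.i.d. Define their pointwise lower quartile
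$$q_j^*(x)=\inf\big\{v\ge0:\ \Pr(\bar q_{j,1}(x)\le v\mid\text{earlier rounds})\ge\tfrac14\big\}.$$
At each $x$, a run is at most $q_j^*(x)$ with probability at least $1/4$, and is strictly smaller with probability at most $1/4$. The first property, with (7) and Fubini's theorem, gives
$$h(\lambda F,q_j^*)\le4\,\mathbb E\big[h(\lambda F,\bar q_{j,1})\mid\text{earlier rounds}\big]\le4\mathcal R(\lambda,F).\tag{12}$$
The bound (7) holds for every value of the inputs $M,\varphi$, and $q_j^*$ does not depend on $(\lambda,F)$. Thus (12) holds for all subpopulations, with no exceptional event.

**One exceptional set for all subpopulations.** Let
$$\mathcal U=\bigcup_{j=0}^J\big\{x:\ \operatorname{median}_b\bar q_{j,b}(x)<q_j^*(x)\big\}.$$
By Hoeffding's inequality, a fixed $x$ belongs to each set in this union with probability at most $e^{-B/8}$. Hence
$$\mathbb E\,P(\mathcal U)\le(J+1)e^{-B/8}\le\frac\delta{2n}.$$
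By Markov's inequality, $P(\mathcal U)\le1/n$ with probability at least $1-\delta/2$.

Outside $\mathcal U$, we have $M_{J+1}\ge\min_jq_j^*$. Moreover, every subpopulation satisfies $\lambda F(\mathcal U)\le P(\mathcal U)$. On the event above, therefore, all subpopulations satisfy
$$h(\lambda F,M_{J+1})\le\sum_{j=0}^Jh(\lambda F,q_j^*)+\lambda F(\mathcal U)\le4(J+1)\mathcal R(\lambda,F)+\frac1n.\tag{13}$$

**Normalization.** By Markov's inequality and a union bound, all runs have $Z\le n/\delta$ except with probability $T\delta/n\le\delta/8$. Lemma 4.3 then gives $\hat Q\ge M_{J+1}/(1+\gamma_*)$, and consequently
$$\operatorname{miss}(\lambda,F;\hat Q)\le\operatorname{miss}(\lambda,F;M_{J+1})+\gamma_*.$$
By (1) and (13), with probability at least $1-\delta$, all subpopulations satisfy
$$\operatorname{miss}(\lambda,F;\hat Q)^2\le\frac{32(J+1)\mathcal R(\lambda,F)}\lambda+\frac8{\lambda n}+2\gamma_*^2.$$
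Finally, $\gamma_*^2\le C\ell^4/m\le C\ell^7/n$ and $m/\log m\ge n/(C\ell^4)$. Since $r_F$ is nonincreasing, substituting (7) proves the theorem. ∎

## F Proofs of Propositions 3.6 and 3.7

**Proposition 3.6.** Draw $F_1,\dots,F_N$ independently from $\Pi$. Let $g_j=\hat Q(j,\cdot)$ and $\hat F_j=g_j/\int g_j$, taking any density if the integral is zero. Then
$$\|\lambda F_j-\lambda\hat F_j\|_1\le\|\lambda F_j-g_j\|_1+\Big|\int g_j-\lambda\Big|\le2\|\lambda F_j-g_j\|_1.$$
Summing over $j$ gives
$$\lambda\sum_j\mathrm{TV}(F_j,\hat F_j)\le\|P-\hat Q\|_1=2\lambda\sum_j\operatorname{miss}(\lambda,\delta_j\otimes F_j;\hat Q).$$
With probability at least $1/2$, at most $\lfloor2\lambda n\rfloor$ observations have label $j$. The labels and the observations from the other groups are independent of $F_j$. Since the Bayes risk is nonincreasing in the sample size, $\mathbb E\,\mathrm{TV}(F_j,\hat F_j)\ge R_{\lfloor2\lambda n\rfloor}(\Pi)/2$. Averaging over $j$ and the prior proves the claim. ∎

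**Proposition 3.7.** Let $P$ be uniform on $\{0,\dots,N\}$. Put $F_i=(\delta_0+\delta_i)/2$ and $\lambda=2/(N+1)$, so that $\lambda F_i\le P$. In any mixture $Q=\sum_iw_iF_i$, some weight satisfies $w_i\le1/N$. For this index,
$$\operatorname{miss}(\lambda,F_i;Q)\ge F_i(\{i\})-\frac{Q(\{i\})}\lambda\ge\frac12-\frac{N+1}{4N}=\frac{N-1}{4N}.\qquad∎$$
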